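# The Price of Independent Inter-Update Times for Energy Harvesting Sensors with Large Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting sensor is studied whose status updates must be separated by independent time intervals. Energy arrives in single units as a Poisson process of rate 1 and is stored in a battery of size $B$. Each update costs one unit and is delivered at once. Policies are online and may be randomized. Without the independence requirement, the minimum long term average age of information is known to be $\frac12+O((\log B/B)^2)$. It is shown that when the inter-update times are independent and, apart from the first, identically distributed, the minimum is
$$\frac12+\frac{\log B+2\log\log B+1+o(1)}{4B},\qquad B\to\infty .$$
An explicit policy attains this expansion. Dropping the requirement of identical distributions does not change the leading term of the excess over $\frac12$. More generally, for $m$-dependent inter-update times, the minimum excess is shown to be asymptotic to $\frac1{4B}\log\frac B{m+1}$ when $m=o(B)$, and to $\frac1{2m}$ when $B\ll m\ll B^2/\log B$.

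## I. Introduction

A sensor that runs on harvested energy has to turn an irregular stream of energy arrivals into a regular stream of status updates. Its success is measured by the age of information, the time elapsed since the last update. We ask how small the average age can be when the times between updates are required to be independent. Update streams of this kind are a standard input model in the age analysis of queues and networks [1], [2], so it is natural to ask what it costs a sensor to produce one.

Age minimization under energy harvesting began with [3], [4]. For Poisson energy arrivals, Wu, Yang and Wu [5] show that an infinite battery gives average age $\frac12$, that a battery of size $B$ comes within $O((\log B/B)^2)$ of it, and that a threshold policy with independent and identically distributed (i.i.d.) inter-update times is optimal for $B=1$. Arafa, Yang, Ulukus and Poor [6] establish a renewal structure for every $B$ and solve the case $B=2$. Threshold policies are proved optimal for general $B$ in [7], [8].

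Our question comes from Corollary 1 of [6], repeated in [7], which states that the optimal inter-update times are independent. What the analysis there uses is independence from the past *given the battery level*. Unconditional independence already fails for $B=2$, as we check in Section II. The optimal thresholds are unaffected, but the problem of finding the best policy whose inter-update times really are independent remains. To our knowledge it has not been studied. The closest queueing result is due to Disney, Farrell and de Morais [9], who show that a finite M/G/1 queue with more than one waiting place and nonzero service times never has renewal departures. A sensor has more freedom than such a queue, since it chooses its departure times after seeing the arrivals.

In this work, we solve the problem for large $B$. For i.i.d. inter-update times we find the optimal age up to $o(1/B)$. For independent inter-update times we find the leading term of the excess age, $\log B/(4B)$. This is larger than the unconstrained excess by a factor of order at least $B/\log B$. We then allow dependence of range $m$, and show that a range $B^a$ with $a<1$ improves only the constant.

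The proofs use three classical ideas: restarting a killed Markov chain from a quasi-stationary distribution [10], cycle estimates for the extremes of a queue [11], and separating large summands from small ones [12].

## II. System Model and Problem Formulation

We use the model of [6]. Energy units arrive as a Poisson process of rate 1. The battery starts empty, and a unit that finds it full is lost. An update uses one unit, possibly at the instant that unit arrives.

Let $\mathcal F_t$ be generated by the arrivals up to time $t$ and by the sensor's private randomness, which is independent of the arrivals. A *policy* is a sequence of finite stopping times $s_1\le s_2\le\cdots$ at which energy is available. We put $s_i=0$ for $i\le0$ and $x_i=s_i-s_{i-1}$. With $N(T)$ updates by time $T$, the area under the age curve and the average age are
$$r(T)=\frac12\sum_{i=1}^{N(T)}x_i^2+\frac12\big(T-s_{N(T)}\big)^2,\qquad \bar r=\limsup_{T\to\infty}\frac{\mathbb E[r(T)]}T .$$

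**Definition 1.** A policy is *$m$-dependent* if $(x_1,\dots,x_i)$ is independent of $(x_{i+m+1},x_{i+m+2},\dots)$ for every $i$. It is *independent* if it is $0$-dependent. It is *i.i.d.* if, in addition, $x_2,x_3,\dots$ have a common law.

Let $\rho_m(B)$ and $\rho_{\rm iid}(B)$ be the infima of $\bar r$ over $m$-dependent and i.i.d. policies, respectively. No moment conditions are imposed.

The optimal policy of [6] for $B=2$ is not independent. Its age threshold is $\lambda\approx0.72$ with two stored units and $\lambda'\approx1.48$ with one. If $x_i=\lambda$, then one unit remains after the update. If $x_i\ge\lambda'$, then almost surely none remains. Hence
$$\mathbb P[x_{i+1}=\lambda\mid x_i=\lambda]=1-e^{-\lambda}\approx0.51,$$
$$\mathbb P[x_{i+1}=\lambda\mid x_i\ge\lambda']=1-(1+\lambda)e^{-\lambda}\approx0.16 .$$

We next rewrite energy causality. Let $t_i$ be the time at which the $i$th *stored* unit arrives, with $t_0=0$. The battery is ready for this unit once it has received unit $i-1$ and update $i-B$ has been sent. Define $\tau_i$ by $t_i=\max\{t_{i-1},s_{i-B}\}+\tau_i$, so that
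$$t_i=\max_{1\le p\le i}\{s_{p-B}+\tau_p+\dots+\tau_i\}.\tag{1}$$
By the strong Markov property, under any policy the $\tau_i$ are i.i.d. exponential with mean 1 and are independent of the private randomness. Moreover, $(\tau_{i+B},\tau_{i+B+1},\dots)$ is independent of $\mathcal F_{s_i}$. Energy causality says exactly that $s_i\ge t_i$ for all $i$. In particular,
$$\tau_p+\dots+\tau_i\le x_{p-B+1}+\dots+x_i,\qquad B\le p\le i.\tag{2}$$

All limits are taken as $B\to\infty$ unless stated otherwise, and $m$ may depend on $B$. We write
$$k=m+1,\qquad \ell=\log(B/k),\qquad L=\log B,$$
and $\Gamma_j$ denotes a sum of $j$ independent exponentials of mean 1. We use Cramér's theorem [13, Sec. XVI.7] in the following form: if $j,z\to\infty$ with $z=o(j^{1/6})$, then
$$\mathbb P\big[\Gamma_j>j+z\sqrt j\big]\sim\frac{e^{-z^2/2}}{z\sqrt{2\pi}}.\tag{3}$$

## III. Optimal Age: Independent and $m$-Dependent Policies

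**Theorem 1.** *As $B\to\infty$,*
$$\rho_{\rm iid}(B)=\frac12+\frac{\log B+2\log\log B+1+o(1)}{4B}.\tag{4}$$

The proof shows that a good i.i.d. policy must occasionally stay silent for about as long as it takes to recharge the whole battery.

**Corollary 1.** *If a sequence of i.i.d. policies attains (4), then $\mathbb P[x_2>(1-\eta)B]\ge(1-o(1))/(2B^3)$ for every fixed $\eta\in(0,1)$.*

The next theorem includes all independent policies as the case $m=0$.

**Theorem 2.** *(a) If $k=o(B)$, then*
$$\frac{\ell-3\log\ell-o(1)}{4B}\le\rho_m(B)-\frac12\le\frac{\ell+2\log\ell+1+o(1)}{4B}.$$
*(b) If $k/B\to\infty$, then $\rho_m(B)-\frac12\ge\frac{1-o(1)}{2k}$. If also $k=o(B^2/\log B)$, then $\rho_m(B)-\frac12\sim\frac1{2k}$.*

We prove the lower bounds of Theorem 2 in this section and all upper bounds in Section IV. The lower bound of Theorem 1 needs a finer argument, which is given in Appendix A together with the proof of Corollary 1.

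### A. Reduction to a Single Window

**Lemma 1.** *Consider an $m$-dependent policy.*

*(i) Let $0<\lambda\le M$, $n\ge1$ and $y_i=\min\{x_i,M\}$. If $\sum_{i=j+1}^{j+n}\mathbb E[y_i^2-2\lambda y_i]\ge0$ for all $j\ge1$, then $\bar r\ge\lambda$.*

*(ii) Suppose that $x_i\ge\frac12$ and $\mathbb E[x_i^2]<\infty$ for all $i$, and that the law of $x_i$ is eventually periodic in $i$. Then $\bar r\le M_2/(2M_1)$, where $M_1$ and $M_2$ are the averages of $\mathbb E[x_i]$ and $\mathbb E[x_i^2]$ over a period.*

**Proof:** The event $\{i\le N(T)+k\}=\{s_{i-k}\le T\}$ is independent of $x_i$. Also, $\mathbb E[N(T)]\le T$ by energy causality.

For (i), let $f(x)=x^2/2-\lambda x$. This function is bounded below and increases on $[M,\infty)$. Thus, for a constant $C$ not depending on $T$,
$$r(T)-\lambda T=\sum_{i\le N(T)}f(x_i)+f\big(T-s_{N(T)}\big)\ge\sum_{i\le N(T)+k}f(y_i)-C.$$
By the independence just noted, replacing each bounded variable $f(y_i)$ by its mean does not change the expectation of the last sum. The partial sums of these means are bounded below by hypothesis. Hence $\bar r\ge\lambda$.

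For (ii), the same replacement gives
$$2\,\mathbb E[r(T)]\le\mathbb E\sum_{i\le N(T)+k}x_i^2=M_2\,\mathbb E[N(T)]+O(1),\qquad T\to\infty.$$
The strong law, applied along residue classes, gives $N(T)/T\to1/M_1$ almost surely. Since $N(T)\le2T$, the expectations converge too. ∎

For an i.i.d. policy, take $n=1$ and $\lambda=\mathbb E[y_2^2]/(2\mathbb E[y_2])$ in (i), and let $M\to\infty$. It follows that if $\bar r<\infty$, then $\mathbb E[x_2^2]<\infty$ and
$$2\bar r\ge\mathbb E[x_2^2]/\mathbb E[x_2].\tag{5}$$

**Lemma 2.** *For every $n\ge B$,*
$$2\rho_m(B)\ge\inf_S\left\{\frac{\mathbb E[S]}n+\frac{\operatorname{Var}(S)}{k\,\mathbb E[S]}\right\},\tag{6}$$
*where the infimum is over square integrable random variables $S\ge\min\{\Gamma_{n-B+1},2n\}$. Every such $S$ has $\mathbb E[S]\ge n-B$.*

**Proof:** Call the infimum $2\lambda$. The choice $S=2n$ shows that $\lambda\le1$. Take $M=2n$ in Lemma 1(i), and let $S=y_{j+1}+\dots+y_{j+n}$. By (2) with $p=j+B$, this $S$ is admissible in (6).

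Split its terms into residue classes modulo $k$. The terms in each class are independent, so Cauchy–Schwarz gives $\operatorname{Var}(S)\le k\sum_i\operatorname{Var}(y_i)$. Therefore
$$\sum_i\mathbb E[y_i^2]\ge\frac{\mathbb E[S]^2}n+\frac{\operatorname{Var}(S)}k\ge2\lambda\,\mathbb E[S],$$
and Lemma 1(i) applies. Finally, the inequality $(u-a)^+\le u^2/(4a)$ for $a>0$ gives $\mathbb E[(\Gamma_{n-B+1}-2n)^+]\le\frac14$. This proves the last claim. ∎

### B. The Lower Bounds of Theorem 2

For part (a), put $n=\lceil2B^2/\ell\rceil$ and $\zeta=3(\log\ell)/\ell$. If
$$\mathbb E[S]>n+(1-\zeta)B,\tag{7}$$
then the first term in (6) is already at least $1+(\ell-3\log\ell-o(1))/(2B)$.

If (7) fails, Chebyshev's inequality gives
$$\operatorname{Var}(S)\ge(B/\ell)^2\;\mathbb P\big[\Gamma_{n-B+1}>n+(1-\zeta)B+B/\ell\big].$$
The standardized deviation $z$ in this event satisfies
$$\frac{z^2}2=\ell\Big(1-\frac\zeta2+\frac1{2\ell}\Big)^2+o(1)=\ell-3\log\ell+O(1).$$
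By (3), the probability is of order $\ell^{5/2}k/B$. So, for an absolute constant $c_0>0$,
$$\frac{\operatorname{Var}(S)}{k\,\mathbb E[S]}\ge\frac{c_0\,\ell^{3/2}}B.\tag{8}$$
Since $\mathbb E[S]/n\ge1-\ell/(2B)$, the expression in (6) then exceeds $1+\ell/B$ for large $B$. This proves the lower bound in (a).

For part (b), put $n=\lceil k^{3/2}B^{1/2}\rceil$. Then $B/n=o(1/k)$ and $B+n/k=o(\sqrt n)$. We may assume that $\mathbb E[S]\le n+n/k$, since otherwise the first term in (6) suffices.

The nonnegative variable $S-\min\{\Gamma_{n-B+1},2n\}$ now has mean $o(\sqrt n)$. Hence $(S-\mathbb E[S])/\sqrt n$ converges in law to a standard normal, and Fatou's lemma gives $\operatorname{Var}(S)\ge(1-o(1))n$. The expression in (6) is therefore at least $1+(1-o(1))/k$. ∎

## IV. Asymptotically Optimal Policies

### A. A Feasibility Condition

Our policies keep a private *debt*, which bounds how far the energy arrivals have fallen behind the schedule.

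**Lemma 3.** *Let $1\le b\le B$ and $0<a\le1$, and divide the indices into consecutive blocks of size $b$. Let $\hat x_i\ge a$, where the $\hat x_i$ in block $j$ are functions of $\tau_1,\dots,\tau_{jb}$ and the private randomness. Let $T_j$ and $X_j$ be the sums of $\tau_i$ and of $\hat x_i$ over block $j$. Suppose that there are $Z_0,Z_1,\ldots\ge0$ with*
$$Z_{j-1}+T_j-X_j\le Z_j,\qquad Z_{j-1}+T_j-\hat x_{(j-1)b+1}\le a(B-b).\tag{9}$$
*Then $s_i=B+\hat x_1+\dots+\hat x_i$, $i\ge1$, is a policy.*

**Proof:** Write $\hat s_l=B+\sum_{i\le l}\hat x_i$ for $l\ge0$. Since $b\le B$, the times $t_1,\dots,t_{jb}$ involve only updates from blocks before $j$. The construction is therefore well defined recursively.

Let $p$ lie in block $i\le j$. Every interval is at least $a$ and the initial delay is $B$, so
$$s_{p-B}\le\hat s_{(i-1)b}-a(B-b).$$
Summing the first inequality in (9) over blocks $i,\dots,j-1$ and then using the second gives
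$$\tau_p+\dots+\tau_{jb}\le T_i+\dots+T_j\le X_i+\dots+X_{j-1}+\hat x_{(j-1)b+1}+a(B-b).$$
Adding these bounds and using (1), we get $t_{jb}\le s_{(j-1)b+1}$. Thus both the energy and the information needed for block $j$ are available by the time of its first update. ∎

### B. The Case $k=o(B)$: Quasi-Stationary Policies

The sensor will send at a constant spacing $\mu>1$, and on rare occasions pause to clear its debt. To obtain independence, we keep the conditional law of the debt, given all past update times, equal to one fixed law.

Let $B$ be large, and set
$$h=B-3k,\qquad\beta=\frac{\ell+2\log\ell}h,\qquad\alpha=\Big(1+\frac1\ell\Big)\beta e^{-\beta h}.$$
Define $\mu$ and $\varepsilon$ by
$$\frac{e^{-\alpha\mu}}{1-\alpha}=\frac{e^{-\beta\mu}}{1-\beta}=1-\varepsilon.\tag{10}$$
Then $\mu$ is the average of $1/(1-u)$ over $[\alpha,\beta]$, and $-\log(1-\varepsilon)=\alpha(\mu-1)+O(\alpha^2)$. Since $\alpha h=o(1/\ell)$ and $\ell k/B\to0$, we obtain
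$$\mu=1+\frac{\ell+2\log\ell+o(1)}{2B},\qquad\varepsilon\sim\frac{\alpha\beta}2\sim\frac k{2B^3}.\tag{11}$$
Put $q=k\varepsilon$, which tends to $0$.

**Lemma 4.** *There is a distribution function $F$, supported on $[0,h]$ and with $F(0)>0$, such that*
$$G(z):=\mathbb E\big[F(z+k\mu-\Gamma_k)\big]\ge(1-q)F(z)\qquad\text{for all real }z.$$

**Proof:** Let $g(z)=(1-\alpha)e^{-\alpha z}-(1-\beta)e^{-\beta z}$ for $z\ge0$, and let $g(z)=0$ for $z<0$. For $z\ge0$, direct integration and (10) give
$$\mathbb E[g(z+\mu-\Gamma_1)]=e^{-\alpha(z+\mu)}-e^{-\beta(z+\mu)}=(1-\varepsilon)g(z).$$
On $[0,\infty)$, the function $g$ increases from $\beta-\alpha>0$ to its maximum at some $z^*$, and then decreases. Since $\alpha h=o(1/\ell)$, we have $\alpha e^{-\alpha h}\ge\beta e^{-\beta h}$. Hence $g'(h)\le0$ and $z^*\le h$.

Define $F(z)=g(\min\{z,z^*\})/g(z^*)$. Then $F\ge g/g(z^*)$ everywhere, so
$$\mathbb E[F(z+\mu-\Gamma_1)]\ge(1-\varepsilon)F(z)$$
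on $[0,z^*]$. The same inequality is trivial for $z<0$, and it extends to $z>z^*$ by monotonicity. Iterate it $k$ times and use $(1-\varepsilon)^k\ge1-q$. ∎

**The policy.** Use blocks of size $k$, and draw $Z_0$ from $F$. For block $j$, compute
$$Y_j=Z_{j-1}+T_j-k\mu,\qquad U_j=G(Y_j).$$

- If $U_j\le1-q$, the block is *normal*. All its intervals equal $\mu$, and $Z_j=\min\{z\ge0:F(z)\ge U_j/(1-q)\}$.
- Otherwise the block is *slow*. Each interval equals $\mu+h/k$, and the first is further lengthened by $(Y_j-h)^+$. The debt $Z_j$ is drawn afresh from $F$.

**Feasibility.** The function $G$ is continuous, and it is strictly increasing on $[-k\mu,\infty)$ because $F(0)>0$. In a normal block,
$$G(Z_j)\ge(1-q)F(Z_j)\ge G(Y_j),$$
so $Y_j\le Z_j\le h$. In a slow block, $X_j=k\mu+\max\{h,Y_j\}$. The first inequality in (9) follows in both cases. Also, in both cases,
$$Z_{j-1}+T_j-\hat x_{(j-1)k+1}\le h+(k-1)\mu\le B-k.$$
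Lemma 3 therefore applies with $a=1$ and $b=k$.

**Independence.** Suppose that $Z_{j-1}$ has law $F$ and is independent of the intervals in earlier blocks. Then $Y_j$ has law $G$ and is also independent of them, and $U_j$ is uniform. The intervals of block $j$ are a fixed function of $Y_j$.

Given that the block is normal, its intervals are constant and $U_j/(1-q)$ is uniform, so $Z_j$ has law $F$. Given that it is slow, $Z_j$ is a fresh sample from $F$. Thus $Z_j$ has law $F$ and is independent of all intervals through block $j$.

By induction the blocks are i.i.d., apart from the initial delay $B$. The policy is therefore $m$-dependent, and for $k=1$ it is an i.i.d. policy.

**Average age.** Lemma 4 gives $\mathbb P[Y_j>h]\le q$. Given $Z_{j-1}$, the quantity $(Y_j-h)^+$ is the excess of $T_j$ over a level that is at least $k$. The gamma law has increasing failure rate, so
$$\mathbb E\big[((Y_j-h)^+)^2\big]\le q\,\mathbb E\big[(\Gamma_k-k)^2\mid\Gamma_k>k\big]=O(qk).$$
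By Cauchy–Schwarz, $\mathbb E[(Y_j-h)^+]=O(q\sqrt k)$.

Let $e_1$ and $e_2$ be the block averages of $\mathbb E[\hat x_i-\mu]$ and $\mathbb E[(\hat x_i-\mu)^2]$. These bounds and (11) give
$$e_1\sim\varepsilon h=o(1/B),\qquad e_2\sim\frac{\varepsilon h^2}k\sim\frac1{2B}.$$
By Lemma 1(ii),
$$2\bar r\le\frac{\mu^2+2\mu e_1+e_2}{\mu+e_1}\le\mu+e_1+e_2=1+\frac{\ell+2\log\ell+1+o(1)}{2B}.$$
This proves the upper bounds in Theorem 1 and Theorem 2(a). ∎

### C. The Case $B\ll k\ll B^2/\log B$: Averaging Policies

Here the sensor can spread each fluctuation of the energy arrivals over the next $k$ updates or so.

Fix an integer $d\ge1$. Divide the indices into frames of length $\nu=\lfloor k/(d+1)\rfloor$, and put $H=(B-1)/(4(d+1))$. Call an index $i$ *regular* if all partial sums of $\tau_l-1$, from the start of its frame up to and including $i$, lie in $[-H,H]$. Let $C_j$ be the sum of $\tau_i-1$ over the regular indices of frame $j$, with $C_j=0$ for $j\le0$. For $i$ in frame $j$, set
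$$R_i=\frac{C_{j-1}+\dots+C_{j-d}}{d\nu},\qquad \hat x_i=1+R_i+\tau_i\mathbf 1\{i\text{ is not regular}\}.$$
Each $\hat x_i$ depends only on the $\tau_l$ with $i-m\le l\le i$, so the sequence is $m$-dependent. Since $|R_i|\le H/\nu\to0$, we have $\hat x_i\ge\frac12$ for large $B$.

Consider
$$V_i=\sum_{l\le i}\big((\tau_l-1)\mathbf 1\{l\text{ is regular}\}-R_l\big).$$
It consists of a partial sum from the current frame and fractions of the previous $d$ frame totals. Hence $|V_i|\le(d+1)H$. The debt $Z_i=V_i+(d+1)H$ thus lies in $[0,(B-1)/2]$, and it satisfies $Z_i-Z_{i-1}\ge\tau_i-\hat x_i$. Lemma 3 applies with $a=\frac12$ and $b=1$.

For $|u|\le\frac12$ we have $\mathbb E[e^{u(\tau_1-1)}]\le e^{u^2}$. By Doob's inequality, a frame contains an index that is not regular with probability at most $2e^{-H^2/(4\nu)}$. Since $k=o(B^2/\log B)$, this decays faster than every power of $B$.

By Cauchy–Schwarz, after the first $d$ frames, $\hat x_i$ is therefore within $o(B^{-2})$ in $L^2$ of an average of $d\nu$ independent exponentials. Thus
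$$\mathbb E[\hat x_i]=1+o(1/k),\qquad\mathbb E[\hat x_i^2]=1+\frac1{d\nu}+o(1/k).$$
Lemma 1(ii) gives $\bar r\le\frac12+\frac{1+1/d+o(1)}{2k}$. As $d$ is arbitrary, Theorem 2(b) follows. ∎

### D. Comparison to Other Policies

The best effort uniform policy of [5] attempts an update at every integer time, and skips it if the battery is empty. In steady state, let $E$ and $E'$ be the battery levels after two successive attempts, and let $A$ be the number of arrivals between them. Put $I=\mathbf 1\{E+A=0\}$ and $Q=(E+A-B)^+$. Then
$$E'+Q-I=E+A-1.$$
Taking means shows that $\mathbb E[Q]$ equals the skip probability $p$. Taking second moments gives $1=\mathbb E[Q^2]+(2B-1)p\ge2Bp$. The last $j$ attempts were all skipped with probability $pe^{-(j-1)}$, so
$$\bar r=\frac12+\frac p{1-e^{-1}}\le\frac12+\frac{0.8}B .$$
For large $B$, then, even this simple policy beats every independent policy. The table collects the results.

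| Policy class | Excess age $\bar r-\frac12$ |
|---|---|
| Best i.i.d. or independent | $\sim\log B/(4B)$ |
| Best $\lfloor B^a\rfloor$-dependent, $0<a<1$ | $\sim(1-a)\log B/(4B)$ |
| Best effort uniform | $\le0.8/B$ |
| Best $\lfloor B^a\rfloor$-dependent, $1<a<2$ | $\sim1/(2B^a)$ |
| Energy-aware adaptive [5, Theorem 2] | $O((\log B/B)^2)$ |

## V. Conclusion and Future Directions

We have determined the large-battery cost of requiring independent inter-update times under Poisson energy arrivals. An asymptotically optimal i.i.d. policy lets a fraction of about $\log B/(2B)$ of its energy overflow. About once in $2B^3$ updates, it also pauses for a full recharge time. An excess age of $o(1/B)$ requires dependence that extends over many more than $B$ updates.

Three questions remain open. We do not know whether independent intervals with unequal laws can improve the $\log\log B$ term in (4). We have not found the sharp constants when $m$ is proportional to $B$ or is of order at least $B^2/\log B$. Finally, our results are asymptotic, and the exact value of $\rho_{\rm iid}(2)$ is unknown to us.

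## Appendix

### A. Proof of the Lower Bound in Theorem 1 and of Corollary 1

The idea is that a sensor which runs out of energy must pause. If the pause is much shorter than $B$, it runs out a second time more often than independence allows. We first need the probability of running out once.

**Lemma 5.** *Let $\delta\sim L/(2B)$, $h=B+o(B/L)$, $n\sim B^2$ and $\xi_i=\tau_i-1-\delta$. The probability that $\xi_p+\dots+\xi_i>h$ for some $1\le p\le i\le n$ is at least $(1-o(1))\,2\delta^2B^2e^{-2\delta B}$.*

Lemma 5 is proved in Appendix B.

*Step 1: the mean and variance.* It suffices to consider sequences of i.i.d. policies with $\bar r\le\frac12+(L+2\log L+2)/(4B)$. Write $\mu=1+\delta=\mathbb E[x_2]$ and $v=\operatorname{Var}(x_2)$. Taking means in (2) over long windows gives $\delta\ge0$. By (5),
$$\delta+v/\mu\le2\bar r-1.\tag{12}$$
Hence $v=O(L/B)$ and $\delta\le(1+o(1))L/(2B)$.

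Apply the first argument of Section III-B with $k=1$ and $S=x_2+\dots+x_{n+1}$. Here $\operatorname{Var}(S)/\mathbb E[S]=v/\mu$, which is too small for (8). So (7) holds, and $\delta\sim L/(2B)$.

Fix $\eta\in(0,1)$, and put $\xi_i=\tau_i-\mu$ and $w=B/L^2$. For $B<p\le i$, inequality (2) reads
$$\sum_{l=p}^i\xi_l\le(B-1)\mu+\sum_{l=p-B+1}^i(x_l-\mu).\tag{13}$$

*Step 2: a typical event.* Call $x_l$ *long* if $x_l>w$. Let $\mathcal G$ be the event that the following three conditions hold.

1. At most one of $x_2,\dots,x_{2B^2}$ is long.
2. For every interval $J\subset\{2,\dots,2B^2\}$, $\ \sum_{l\in J}(x_l-\mu)\mathbf 1\{x_l\le w\}\le16w$.
3. For every $i\le B^2$, $\ \xi_{i+1}+\dots+\xi_{i+B-1}\ge-w$.

By independence and Chebyshev's inequality, condition 1 fails with probability at most $\big(2B^2v/(w-\mu)^2\big)^2=O(L^{10}/B^2)$.

Each summand $\chi$ in condition 2 has $\chi\le w$, $\mathbb E[\chi]\le0$ and $\mathbb E[\chi^2]\le v$. For $u>0$, we have $e^{u\chi}\le1+u\chi+\chi^2e^{uw}/w^2$. With $u=L/(2w)$, the exponential moment of each sum is therefore at most
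$$\exp\big(2B^2v\sqrt B/w^2\big)=1+o(1).$$
Each interval thus violates condition 2 with probability $O(B^{-8})$, and there are $O(B^4)$ intervals.

The gamma lower tail satisfies $\mathbb P[\Gamma_j<j-y]\le e^{-y^2/(2j)}$. So condition 3 fails with probability at most $B^2e^{-\Omega(B/L^4)}$. Altogether,
$$\mathbb P[\mathcal G^c]\le B^{-2+o(1)}.\tag{14}$$

*Step 3: short pauses are rarely possible.* Let $h=(B-1)\mu+16w$. Let $\sigma$ be the first $i$ such that $\xi_p+\dots+\xi_i>h$ for some $p$ with $B<p\le i$. By Lemma 5,
$$\mathbb P[\sigma\le B^2]\ge(1-o(1))\,2\delta^2B^2e^{-2\delta B}=B^{-1+o(1)}.\tag{15}$$
Put $\nu=\lceil(1-\eta/2)B/\delta\rceil$, which is $o(B^2)$. For $i\le B^2$, define
$$\mathcal H_i=\{\sigma=i,\ x_l\le(1-\eta)B\text{ for }2\le l\le i\},$$
$$\mathcal C_i=\{\xi_{i+B}+\dots+\xi_{i+B+\nu-1}>(1-\eta/2)B\}.$$
The events $\mathcal H_i$ are disjoint. Since $t_i\le s_i$, we have $\mathcal H_i\in\mathcal F_{s_i}$, so $\mathcal H_i$ is independent of $\mathcal C_i$. By (3),
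$$\mathbb P[\mathcal C_i]=\exp\big(-(2+o(1))\delta^2\nu\big)=B^{-1+\eta/2+o(1)}.$$

We claim that $\mathcal H_i\cap\mathcal C_i\cap\mathcal G$ is empty for large $B$. On this event, choose $p$ as in the definition of $\sigma$. By (13) and condition 2, some $x_l$ with $2\le l\le i$ is long. By condition 1 it is the only long one among $x_2,\dots,x_{2B^2}$, and by $\mathcal H_i$ it is at most $(1-\eta)B$.

Now apply (13) to the range from $p$ to $i+B+\nu-1$. The right side is at most $h+(1-\eta)B$. By condition 3 and $\mathcal C_i$, the left side exceeds $h-w+(1-\eta/2)B$. This is impossible because $w=o(B)$, which proves the claim.

It follows that $\sum_i\mathbb P[\mathcal H_i]\,\mathbb P[\mathcal C_i]\le\mathbb P[\mathcal G^c]$. By (14),
$$\sum_i\mathbb P[\mathcal H_i]\le B^{-1-\eta/2+o(1)},$$
which is negligible compared with the bound in (15). On $\{\sigma\le B^2\}\setminus\bigcup_i\mathcal H_i$, one of $x_2,\dots,x_{B^2}$ exceeds $(1-\eta)B$. A union bound gives
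$$\mathbb P[x_2>(1-\eta)B]\ge(1-o(1))\,2\delta^2e^{-2\delta B}.\tag{16}$$

*Step 4: optimization.* We have $v\ge((1-\eta)B-\mu)^2\,\mathbb P[x_2>(1-\eta)B]$, and $\eta$ is arbitrary. By (16), $v/\mu\ge Ke^{-2\delta B}$ for some $K\sim L^2/2$. Write $2\delta B=\log(2KB)+t$. Then (12) gives
$$2\bar r-1\ge\frac{\log(2KB)+t+e^{-t}}{2B}=\frac{L+2\log L+t+e^{-t}+o(1)}{2B}.$$
Since $t+e^{-t}\ge1$, the lower bound in Theorem 1 follows.

A sequence of policies that attains (4) must have $t\to0$. Then $2\delta^2e^{-2\delta B}\sim1/(2B^3)$, and (16) gives Corollary 1. ∎

### B. Proof of Lemma 5

Let $W_i=\xi_1+\dots+\xi_i$, with $W_0=0$. Let $\theta\in(0,1)$ solve $\mathbb E[e^{\theta\xi_1}]=1$, that is, $e^{-\theta(1+\delta)}=1-\theta$. Then $\theta=2\delta+O(\delta^2)$ and $\theta h=2\delta B+o(1)$.

Upward overshoots of $W$ are exponential with mean 1. Optional stopping of $e^{\theta W_i}$ therefore gives
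$$\mathbb P\Big[\sup_iW_i>z\Big]=(1-\theta)e^{-\theta z},\qquad z\ge0.\tag{17}$$
Let $\kappa=\min\{i\ge1:W_i\le0\}$. By time reversal [13, Sec. XII.2], $\mathbb E[\kappa]$ is the expected number of strict ascending ladder epochs, counting time $0$. By (17), this number is $1/\theta$. Wald's identity gives $\mathbb E[W_\kappa]=-\delta/\theta$. Since $|W_\kappa|\le1+\delta$, it follows that $\mathbb E[e^{\theta W_\kappa}]=1-\delta+O(\delta^2)$.

Let $\pi$ be the probability that $W$ exceeds $h$ before time $\kappa$. The strong Markov property at $\kappa$ and (17) give
$$(1-\theta)e^{-\theta h}\le\pi+(1-\theta)e^{-\theta h}\,\mathbb E[e^{\theta W_\kappa}].$$
Hence $\pi\ge(1-o(1))\,\delta e^{-2\delta B}=B^{-2+o(1)}$.

Put $n'=\lceil B^2/\sqrt L\rceil$. Since $\delta<\theta$, the process $e^{\delta W_i}$ is a supermartingale, and
$$\mathbb P\Big[\sup_{i\ge n'}W_i>0\Big]\le\mathbb E\big[e^{\delta W_{n'}}\big]=e^{-(1+o(1))L^{3/2}/8}.$$
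So the probability $\pi'$ that $W$ exceeds $h$ before $\kappa$ and within $n'$ steps is still at least $(1-o(1))\,\delta e^{-2\delta B}$.

Finally, let $D_0=0$ and $D_i=(D_{i-1}+\xi_i)^+$. The probability in the lemma is $P=\mathbb P[\max_{i\le n}D_i>h]$. Time reversal and (17) give $\mathbb P[D_j=0]\ge\theta$. The events $\{D_j=0\}$ and $\{\max_{i\le j}D_i\le h\}$ are both decreasing in the independent variables $\xi_i$, so by Harris's inequality [14] they are positively correlated. For $j\le n$, their intersection therefore has probability at least $\theta(1-P)$.

Decompose according to the last zero $j\le n-n'$ of $D$ before it first exceeds $h$. This gives
$$P\ge(n-n')\,\theta\,\pi'\,(1-P)\ge(1-o(1))\,2\delta^2B^2e^{-2\delta B}\,(1-P).$$
The coefficient of $1-P$ on the right tends to $0$, and the lemma follows. ∎

## References

[1] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021. arXiv:2007.08564.

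[2] P. Kaswan and S. Ulukus, "Age of information with non-Poisson updates in cache-updating networks," arXiv:2301.13830, 2023.

[3] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[4] B. T. Bacinoglu, E. T. Ceran, and E. Uysal-Biyikoglu, "Age of information under energy replenishment constraints," in *Proc. ITA*, 2015.

[5] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, vol. 2, no. 1, pp. 193–204, 2018.

[6] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal online policies for energy harvesting sensors with incremental battery recharges," in *Proc. ITA*, 2018. arXiv:1802.02129.

[7] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," *IEEE Trans. Inf. Theory*, 2020. arXiv:1806.07271.

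[8] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," *J. Commun. Netw.*, 2019. arXiv:1905.06679.

[9] R. L. Disney, R. L. Farrell, and P. R. de Morais, "A characterization of M/G/1 queues with renewal departure processes," *Management Science*, vol. 19, no. 11, 1973.

[10] P. A. Ferrari, H. Kesten, S. Martínez, and P. Picco, "Existence of quasi-stationary distributions. A renewal dynamical approach," *Ann. Probab.*, vol. 23, 1995.

[11] D. L. Iglehart, "Extreme values in the GI/G/1 queue," *Ann. Math. Statist.*, vol. 43, 1972.

[12] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.*, vol. 16, 1971.

[13] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
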